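# A First-Derivative Proof of Unimodality for Finitely Repeated Ad Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An auctioneer who learns a reserve price from bids must decide how many auctions to spend on learning. For Generalized Second Price auctions, Rong, Qin, An, and Liu (2017) expressed this decision as the maximization of a prior-independent revenue bound. Their main theorem says that the bound is not concave but is strictly unimodal, so the continuous problem has a unique solution. Their proof passes through the concavity of the second derivative on a subinterval. We prove the same theorem, for all parameter values, by writing the first derivative as a positive function times a visibly decreasing one. We then recover their formula for the optimal integer sample size. Their claim that the integer optimum is also unique needs a qualification: two consecutive sizes can tie, and for each auction setting this happens at only finitely many values of the sample-complexity constant.

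## 1 Introduction

Search engines and publishers sell ad slots through repeated auctions, commonly of the Generalized Second Price (GSP) type. When values are drawn independently from a known regular distribution, the best reserve price is the zero of the virtual value function (Myerson 1981; Edelman and Schwarz 2010). When the distribution is unknown, the auctioneer can run some rounds without a reserve and estimate one from the bids. A longer sampling phase improves the estimate but leaves fewer rounds in which to use it.

Both sides of this trade-off have been studied. Bulow and Klemperer (1996) showed that one extra bidder compensates for the absence of a reserve in a single-item auction, and Kirkegaard (2006) gave a short proof. Roughgarden and Sundararajan (2007) and Dughmi, Roughgarden, and Sundararajan (2012) obtained revenue guarantees without a reserve in keyword auctions and matroid markets. Dhangwatnotai, Roughgarden, and Yan (2015) showed that $O(\epsilon^{-3}\ln\epsilon^{-1})$ samples give a $(1-\epsilon)$-optimal price for a regular distribution. Huang, Mansour, and Roughgarden (2018) proved this tight up to the logarithm.

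Rong et al. (2017), following an extended abstract (Rong et al. 2016), combined the two sides into one objective $\mathcal R(\epsilon)$. Their main result is the uniqueness of its maximizer, which rests on its strict unimodality (their Theorems 6 and 7). Their proof, the only earlier one we know, determines the sign pattern of $\mathcal R'$ from that of $\mathcal R''$. This in turn requires splitting $\mathcal R''$ into parts, comparing roots of three quadratics, and proving a separate lemma that $\mathcal R''$ is concave on a parameter-dependent interval.

This note makes two contributions. First, we replace that argument by one factorization of $\mathcal R'$, Eq. (7) below. It needs no higher derivative, root comparison or auxiliary lemma. Factoring a derivative into a positive part and a monotone part is a standard device, familiar from Myerson's virtual values. What we add is a factor that works for this objective. Second, we derive the optimal integer sample size and correct the statement that it is always unique (their Theorem 10).

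Sections 2–4 explain where the objective comes from, and we claim no novelty for them. The main proof is in Section 5, which can be read on its own and relies on no cited result.

## 2 Preliminaries

We use the model of Rong et al. (2017).

### 2.1 GSP Mechanism

An auction has $N$ bidders and $K$ slots, where $1\le K<N$. The slots have click-through rates $\theta_1\ge\dots\ge\theta_K>0$, and $\theta_k=0$ for $k>K$. Bidders who meet the reserve $r$ are placed in decreasing order of bids. Each pays, per click, the larger of $r$ and the next bid.

Values $v_1,\dots,v_N\ge 0$ are i.i.d. with distribution $F$ and density $f$. In the equilibrium considered, bidder $i$ receives the rate $x_i^r=\theta_k$ if $v_i\ge r$ and $v_i$ is the $k$-th highest value. If $v_i<r$, then $x_i^r=0$.

### 2.2 Revenue with a Known Distribution

The virtual value $\psi(v)=v-(1-F(v))/f(v)$ is assumed strictly increasing, with zero $r^*$. The expected revenue of one round in this model is

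$$R(r)=E\Big\{\sum_{i=1}^N\psi(v_i)\,x_i^r\Big\}.\tag{1}$$

Let $P(r)=r(1-F(r))$. As in the proofs of Rong et al., we take $P(r)\to0$ as $r\to\infty$. Since $P'=-f\psi$, the function $P$ rises up to $r^*$ and falls afterwards, and

$$E\{\psi(v_i)\mathbf 1[v_i\ge r]\}=P(r).\tag{2}$$

In particular, $E\{\psi(v_i)\}=0$.

## 3 Problem Formulation

The auctioneer holds $M$ rounds. The first $\tau$ have no reserve and reveal $\tau N$ values. These yield an estimate $\bar r$, which serves as the reserve in the other rounds. The expected fraction of the optimal revenue earned is

$$\frac{\tau}{M}\cdot\frac{R(0)}{R(r^*)}+\Big(1-\frac{\tau}{M}\Big)\frac{E\{R(\bar r)\}}{R(r^*)}.\tag{3}$$

Both ratios depend on the unknown $F$, so each is replaced by a bound that does not.

## 4 Competitive Ratio Derivation

Part (a) below is Theorem 1 of Rong et al., proved here by Kirkegaard's (2006) idea of giving unsold goods to spare bidders. Part (b) is the auction-theoretic content of their Theorem 5. Its proof applies a threshold comparison, as in their paper and in Dhangwatnotai, Roughgarden, and Yan (2015), to one slot at a time.

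**Proposition 1.** *(a) $R(0)/R(r^*)\ge (N-K)/N$. (b) $R(r)/R(r^*)\ge P(r)/P(r^*)$ for every $r\ge0$.*

*Proof.* (a) Allocate slots among the first $N-K$ bidders by value, with reserve $r^*$. Fill the empty slots with the last $K$ bidders in order of index. Let $y_i$ be the rate that bidder $i$ receives. Ranking by value maximizes virtual surplus among allocations that fill all slots, so $R(0)\ge\sum_iE\{\psi(v_i)y_i\}$.

For $i>N-K$, the rate $y_i$ is independent of $v_i$, so the term is zero. For $i\le N-K$, we have $\psi(v_i)y_i\ge\psi(v_i)x_i^{r^*}$: both sides vanish if $v_i<r^*$, and otherwise $\psi(v_i)\ge0$ and $i$ has fewer rivals under $y$. By symmetry, each of these $N-K$ terms is at least $R(r^*)/N$.

(b) Let $z_k$ be the $k$-th highest of $v_2,\dots,v_N$. Almost surely, $x_1^r=\sum_{k=1}^K(\theta_k-\theta_{k+1})\mathbf 1[v_1\ge\max\{r,z_k\}]$. Eqs. (1) and (2) give

$$R(r)=N\sum_{k=1}^K(\theta_k-\theta_{k+1})\,E\{P(\max\{r,z_k\})\}.$$

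With $\lambda=P(r)/P(r^*)\le1$, it suffices to show $P(\max\{r,z\})\ge\lambda P(\max\{r^*,z\})$ for all $z\ge 0$. This is clear if $z\ge\max\{r,r^*\}$. Otherwise $\max\{r,z\}$ lies between $r$ and $r^*$, so the left side is at least $P(r)=\lambda\max P$. □

By (b), if $P(\bar r)\ge(1-\epsilon)P(r^*)$ with probability at least $1-\epsilon$, then $E\{R(\bar r)\}\ge(1-\epsilon)^2R(r^*)$. Following the sample bound of Dhangwatnotai, Roughgarden, and Yan (2015), Rong et al. link $\epsilon$ to $\tau$ by $\tau N=c\,\epsilon^{-3}\ln\epsilon^{-1}$, where $c$ is an unspecified positive constant. Substituting the two bounds into Eq. (3) gives the objective of the next section.

## 5 Sample Size Optimization

Fix integers $1\le K<N$ and $M\ge1$, and any real $c>0$. For $\epsilon\in(0,1)$, write

$$\rho=\frac{N-K}{N},\qquad a=\frac{c}{NM},\qquad L=\ln\frac1\epsilon,\qquad h(\epsilon)=a\,\epsilon^{-3}L.$$

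Here $h$ is the fraction $\tau/M$ of rounds spent on sampling. Its derivative is

$$h'(\epsilon)=-a\,\epsilon^{-4}(1+3L)<0,\tag{4}$$

and it maps $(0,1)$ bijectively onto $(0,\infty)$. The problem of Rong et al. (their Eqs. (9) and (10)) is

$$\max_\epsilon\ \ \mathcal R(\epsilon)=\rho\,h(\epsilon)+\big(1-h(\epsilon)\big)(1-\epsilon)^2,\tag{5}$$

$$\text{s.t.}\quad 1/M\le h(\epsilon)\le1.\tag{6}$$

The next two statements are their Theorems 6 and 7.

**Theorem 2 (Uniqueness of $\epsilon^*$).** *Problem (5)–(6) has exactly one solution $\epsilon^*$.*

The feasible set is the closed interval $I=[h^{-1}(1),h^{-1}(1/M)]$. Theorem 2 therefore follows from Theorem 3, with $\epsilon^*$ the point of $I$ nearest to $s$.

**Theorem 3 (Unimodality of $\mathcal R$).** *There is an $s\in(0,1)$ such that $\mathcal R'$ is positive on $(0,s)$, zero at $s$, and negative on $(s,1)$. However, $\mathcal R$ is not concave on $(0,1)$.*

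*Proof.* Differentiate Eq. (5) and take out the positive factor $(-h')(1-\epsilon)$:

$$\mathcal R'=(-h')\big((1-\epsilon)^2-\rho\big)-2(1-h)(1-\epsilon)=(-h')(1-\epsilon)(1-\Phi),\tag{7}$$

where $\Phi=\frac{\rho}{1-\epsilon}+\epsilon+2\,\frac{1-h}{-h'}$. By Eq. (4), $\frac{1-h}{-h'}=\frac{\epsilon^4/a-\epsilon L}{1+3L}$. Hence

$$\Phi(\epsilon)=\frac{\rho}{1-\epsilon}+\frac{\epsilon(1+L)+2\epsilon^4/a}{1+3L}.\tag{8}$$

The first fraction is strictly increasing. The second has a positive decreasing denominator and a positive increasing numerator, because $(\epsilon(1+L))'=L>0$. So $\Phi$ increases strictly and continuously from $\Phi(0^+)=\rho<1$ to $\Phi(1^-)=+\infty$. It equals $1$ at exactly one point $s$, and Eq. (7) gives the stated signs.

For the last claim, note that $\mathcal R$ extends smoothly to $\epsilon=1$, with $\mathcal R(1)=0$ and $\mathcal R'(1)=-a\rho$. A concave $\mathcal R$ would lie on or below its tangent line $a\rho(1-\epsilon)$. But for $\epsilon<1$ close to $1$ we have $h<1$, so $\mathcal R>\rho h>a\rho L>a\rho(1-\epsilon)$. □

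We now pass to whole numbers of rounds. For real $t>0$, let $\widehat{\mathcal R}(t)=\mathcal R(h^{-1}(t/M))$. An *optimal sample size* is a maximizer of $\widehat{\mathcal R}$ over $\{1,\dots,M\}$. Put $t^*=Mh(\epsilon^*)\in[1,M]$. The following contains Corollary 9 of Rong et al.

**Corollary 4.** *Every optimal sample size is $\lfloor t^*\rfloor$ or $\lceil t^*\rceil$. The smallest optimal sample size is*

$$\tau^*=\begin{cases}\lceil t^*\rceil,&\text{if }\widehat{\mathcal R}(\lceil t^*\rceil)>\widehat{\mathcal R}(\lfloor t^*\rfloor);\\ \lfloor t^*\rfloor,&\text{otherwise.}\end{cases}\tag{9}$$

*Proof.* The map $t\mapsto h^{-1}(t/M)$ is a decreasing bijection from $[1,M]$ to $I$. By Theorem 3, $\widehat{\mathcal R}$ is strictly increasing on $[1,t^*]$ and strictly decreasing on $[t^*,M]$. □

Theorem 10 of Rong et al. asserts uniqueness for the integer problem as well. If ties are understood to be broken as in Eq. (9), this is Corollary 4. If it means that there is only one maximizer, it does not hold for every $c$.

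For example, take any integer $n\ge1$ and let $M=2$, $N=4n$, $K=3n$ and $c=n/(2\ln2)$. Then $\rho=1/4$ and $h(1/2)=1/2$, so

$$\widehat{\mathcal R}(1)=\tfrac12\cdot\tfrac14+\tfrac12\cdot\tfrac14=\tfrac14=\rho=\widehat{\mathcal R}(2).$$

Since $n$ is arbitrary, requiring $c$ to exceed some absolute constant does not remove ties. The correct statement is as follows.

**Theorem 5 (Uniqueness of the optimal sample size).** *Fix $N$, $K$ and $M$. The optimal sample size is unique for all $c>0$ outside a finite set. This set is nonempty whenever $M\ge2$.*

*Proof.* For $\tau\in\{1,\dots,M-1\}$, let $D_\tau(c)=\widehat{\mathcal R}(\tau+1)-\widehat{\mathcal R}(\tau)$. By the strict unimodality of $\widehat{\mathcal R}$, uniqueness fails exactly when some $D_\tau(c)$ is zero.

For fixed $t$, the point $h^{-1}(t/M)$ solves $\epsilon^{-3}L=tN/c$. The left side is real-analytic with nonzero derivative, so the solution is real-analytic in $c$. It tends to $0$ as $c\to0$ and to $1$ as $c\to\infty$. Thus $D_\tau$ is real-analytic on $(0,\infty)$, and by Eq. (5) its limits at the two ends are $(\rho-1)/M<0$ and $\rho/M>0$. It therefore has a zero. Its zeros are isolated and lie in a compact interval, so there are finitely many. □

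## 6 Algorithm

To compute $\tau^*$, solve $\Phi(s)=1$ by bisection on $(0,1)$, set $t^*=\min\{M,\max\{1,Mh(s)\}\}$, and apply Eq. (9). By Eq. (7), the bisection visits the same points as Algorithm 1 of Rong et al., which tests the sign of $\mathcal R'$. Their search thus amounts to inverting the increasing function in Eq. (8).

## 7 Conclusion and Discussion

We proved the unimodality and uniqueness theorems for the continuous sample size problem from a single factorization of the first derivative. The integer problem has either one optimum or two consecutive ones, and the second case occurs for only finitely many $c$ in each setting.

The factorization does not depend on the exponent $3$. If $h=a\epsilon^{-p}L$ for any $p>0$, then $h'<0$, Eq. (7) still holds, and

$$\frac{\Phi-1}{\epsilon}=1-\frac{1-\rho}{\epsilon}+\frac{\rho}{1-\epsilon}+\frac{2\epsilon^p}{a(1+pL)}-\frac{2L}{1+pL}.$$

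Each nonconstant term, taken with its sign, is strictly increasing in $\epsilon$, and the sum runs from $-\infty$ to $+\infty$. So $\mathcal R$ is again strictly unimodal. This includes $p=3/2$, the exponent that Huang, Mansour, and Roughgarden (2018) obtain for distributions with monotone hazard rate.
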